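\documentclass[11pt]{article}
\usepackage{fullpage,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bc}{\mathbf{c}}

\title{Decoupling Maxima over Overlapping Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the averages of Bernoulli$(p)$ variables over a family of blocks of
coordinates, which may overlap in any way. We show that if the variables inside
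every union of $K$ blocks are independent, then the expected maximum of these
averages is within a factor $1\pm\eps$ of its value under full independence.
Here $K$ depends only on $\eps$ and $p$, and not on the number of blocks, their
sizes, or their overlaps. The result extends to functions with bounded
differences. The upper estimate tolerates large violations of independence. Its
dual form says that the union bound, taken over $K$-tuples of blocks, is
asymptotically sharp however strongly the blocks overlap.
\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}
This note takes up a question suggested by \citet{Kontorovich23}, whose
inequalities also appear in \citet{BlanchardCK24}. The main result is
Theorem~\ref{thm:main}. Its two halves are Propositions~\ref{prop:above}
and~\ref{prop:below}, and Theorem~\ref{thm:union} is the dual form of the first.

Several techniques are borrowed. Lemma~\ref{lem:cont} follows the container
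method \citep{KW82,BMS15,ST15}. Combining a planted model with a truncated second
moment is standard; see \citet{MNSZ22} for a nearby use. Reverse
hypercontractivity serves as a change of measure, as in \citet{LHV20}. The
decomposition in Lemma~\ref{lem:core} is the spread decomposition of
\citet{ALWZ21} and \citet{KZ24}.

\section{Motivation}
\citet{Kontorovich23} proved that pairwise independent nonnegative variables
retain at least half of the expected maximum of their independent copies. He was
looking for a substitute for Slepian's lemma that applies to Binomial processes,
that is, a way of reading the expected maximum off low-dimensional marginals.
Such a tool is needed most when the process is not independent to begin with.
A basic example is
\[
Y_t=\frac1{|S_t|}\sum_{i\in S_t}X_i,\qquad X_i\sim\mathrm{Bernoulli}(p),
\]
where the blocks $S_t$ overlap, as do lattice paths, matchings or submatrices.
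The counterpart of pairwise independence is then that any two blocks, or any $K$
blocks, have the joint law they would have if all the $X_i$ were independent.
We show that a bounded $K$ determines $\E\max_tY_t$, including its leading
constant. This cannot be taken for granted. For Binomial processes with arbitrary
correlations, \citet{BlanchardCK24} showed that marginals of order three do not
determine whether the expected maximal deviation tends to zero, and they
conjectured that no finite order does.

Two lines of earlier work are close. The first concerns limited independence
\citep{BGP12}. \citet{Bazzi09} and \citet{Razborov09} showed that
$O(w^2)$-wise independent fair bits approximately preserve the probability of a
union of $2^{O(w)}$ subcubes. \citet{Sheshadri26} compares $O(w)$-wise independent
inputs with product inputs on monotone unions of width $w$, losing a constant
factor in the density; see also \citet{Cavalar26}. These results constrain
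\emph{every} set of coordinates of a given size, at least the size of a block.
Our hypothesis need not even make the coordinates $(K+1)$-wise independent.

The second line shows that union bounds are sharp up to constant or logarithmic
factors, in the density \citep{FKNP21} or in the expected maximum \citep{PP24}.
For fixed $p$ the expected maximum above lies in $[p,1]$, so the leading constant
is the whole question.

\section{The Bernoulli case}\label{sec:bern}

Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product probability measure of full
support on a finite set $\Omega=\Omega_1\times\cdots\times\Omega_n$, and let
$\tilde X\sim\mu$. Fix nonempty \emph{blocks} $S_1,\ldots,S_m\subseteq[n]$, with
repetitions allowed. A set $H\subseteq[n]$ is \emph{$K$-covered} if it lies in a
union of at most $K$ blocks. A random $X\in\Omega$ is
\emph{$(K,\beta)$-dominated} if
\[
\P(X_H=a)\le \e^{\beta}\mu_H(a)\qquad\text{for all $K$-covered $H$ and all $a\in\Omega_H$.}
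\]
When $\beta=0$ these are equalities, and we call $X$ \emph{$K$-block independent}.

We first treat maxima of indicators. In this section all blocks have size at most
$w$, the event $A_t\subseteq\Omega$ depends only on the coordinates in $S_t$, and
$A=\bigcup_tA_t$. Thus
\[
\E\max_t\one[X\in A_t]=\P(X\in A),\qquad \E\max_t\one[\tilde X\in A_t]=\mu(A).
\]
Throughout, $\eps\in(0,1)$, $M\ge1$, and $\dist$ is the Hamming distance.
Constants depend only on the parameters named in each statement.

\paragraph{Noise.}
We write $\mu(f)$ for the mean of $f$, $\|f\|_r$ for its norm in $L^r(\mu)$, and
$E_H$ for conditional expectation under $\mu$ given $x_H$. Put
$D_U=\prod_{i\in U}(\mathrm{Id}-E_{[n]\setminus\{i\}})$. The Hoeffding components
$f^U=D_UE_Uf$ are orthogonal and sum to $f$. For $z\in\mathbb C$ let
$T_zf=\sum_Uz^{|U|}f^U$. When $0\le\sigma\le1$, the operator $T_{1-\sigma}$
resamples each coordinate independently with probability $\sigma$. We use three
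known facts.
\begin{enumerate}
\item[(N1)] If $f>0$, $q<r<1$ and $0\le\rho\le(1-r)/(1-q)$, then
$\|T_\rho f\|_q\ge\|f\|_r$ \citep{MOS13}.
\item[(N2)] If $1<r<2$ and $z=\e^{-\zeta}$ with $|\arg\zeta|\le\pi(1-1/r)$, then
$\|T_zf\|_r\le\|f\|_r$ \citep[Chapter~III]{Stein70}.
\item[(N3)] If all atoms of the $\mu_i$ are at least $\gamma$ and $j\ge2$, then
$\|T_{\sqrt{\gamma/j}}f\|_j\le\|f\|_2$ \citep[Chapter~10]{ODonnell14}.
\end{enumerate}

\begin{lemma}\label{lem:rev}
For $0<\sigma<1$, $0\le f\le1$ and any probability measure $Q$ on $\Omega$,
\[
\mu(f)\le \e^{\KL(Q\|\mu)}\,Q(T_{1-\sigma}f)^{\sigma/2}.
\]
\end{lemma}
\begin{proof}
By continuity we may assume $f>0$. Put $\theta=\sigma/2$ and $g=T_{1-\sigma}f$.
Applying (N1) with $r=-q=\theta$ gives
$\mu(g^{-\theta})\le1/\mu(f^\theta)\le1/\mu(f)$. By Jensen's inequality and the
variational formula for relative entropy,
\[
-\theta\log Q(g)\le Q(\log g^{-\theta})\le \KL(Q\|\mu)+\log\mu(g^{-\theta})
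\le \KL(Q\|\mu)-\log\mu(f).\qedhere
\]
\end{proof}

\paragraph{Containers.}
A block can meet the others in exponentially many ways. The next lemma sorts
these intersections into far fewer classes. Write
$[R,C]=\{U:R\subseteq U\subseteq C\}$.

\begin{lemma}\label{lem:cont}
For $L,M\ge1$ and $\eta>0$ there is $k=k(L,M,\eta)$ with the following property.
Given at most $\e^{Mw}$ sets $H_t\subseteq[n]$ of size at most $Lw$, there is a
family $\cR$ of subsets of the $H_t$, and there are sets $C(R)\supseteq R$ for
$R\in\cR$, such that:
\begin{enumerate}
\item[(a)] the intervals $[R,C(R)]$ are disjoint, and every subset of every $H_t$
lies in one of them;
\item[(b)] each $C(R)$ lies in a union of at most $k$ of the sets $H_t$;
\item[(c)] each $H_t$ contains at most $\e^{\eta w}$ members of $\cR$, and
$2^{|R|}\le\e^{\eta w}$ for all $R\in\cR$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\alpha\in(0,1]$ with $(\e L/\alpha)^\alpha\le\e^\eta$, put
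$\tau=\e^{-2M/\alpha}$, and choose $k$ with $(1-\tau)^{k-1}L/\tau\le\alpha/2$.
We build a decision tree that examines an unknown $U\subseteq[n]$ by asking
whether $i\in U$. At a node, let $R$ be the set of positive answers so far and
$I(R)=\{t:R\subseteq H_t\}$. The node is discarded if $I(R)$ is empty.

As long as some unqueried $i$ has $|I(R\cup\{i\})|\le\tau|I(R)|$, query the first
such $i$. A surviving branch receives at most $Mw/\log(1/\tau)=\alpha w/2$
positive answers in this phase. When the phase ends, every unqueried $i$ lies in
more than a $\tau$ fraction of the $H_t$ with $t\in I(R)$, so there are at most
$Lw/\tau$ unqueried coordinates. On average, $k-1$ random members of $I(R)$ leave
at most $\alpha w/2$ of them uncovered. Fix a choice that does at least this
well, query the uncovered coordinates, and stop.

At each surviving leaf, put $R$ in $\cR$ and let $C(R)$ consist of $R$ and the
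unqueried coordinates. The sets $U$ that reach this leaf form the interval
$[R,C(R)]$, and a subset of some $H_t$ is never discarded. This gives (a). The
$k-1$ chosen sets, together with one set containing $R$, give (b). Finally
$|R|\le\alpha w$, and a set of size at most $Lw$ has at most
$(\e L/\alpha)^{\alpha w}$ subsets this small. This gives (c).
\end{proof}

\paragraph{A local model.}
Both directions rest on the following lemma. It replaces a dominated law on $A$
by a mixture of densities, each involving boundedly many blocks, which obeys
nearly the same bound \emph{globally}.

\begin{lemma}\label{lem:model}
For all $\eps,M$ there is $K$ with the following property. Suppose that
$m\le\e^{Mw}$, that $X$ is $(K,\beta)$-dominated and takes values in $A$, and that
$\mu(A)\le\e^{-\beta}$. Then there are at most $\e^{2Mw}$ functions
$\lambda_t:\Omega\to[0,\e^{\beta+\eps w}]$, each depending on a $K$-covered set
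$H_t$ and vanishing outside one of $A_1,\ldots,A_m$, whose sum $\Lambda$ satisfies
\[
\mu(\Lambda)=1,\qquad \mu\big(\Lambda\,\one[\Lambda\le\e^{\beta+\eps w}]\big)\ge\tfrac34 .
\]
\end{lemma}
\begin{proof}
Put $\sigma=1-\e^{-\eps/4}$ and $\eta=\sigma\eps/144$. If $\e^{-\eta w}>1/16$, then
$m$ is bounded in terms of $\eps,M$, and we may take $K\ge m$. In that case let
$\Lambda$ be the density of the restriction of $X$ to the union of all blocks, and
split it according to the first $A_t$ that occurs. From now on
$\e^{-\eta w}\le1/16$.

\emph{Step 1: choosing the sets $H_t$.}
A \emph{labeling} is a function $J$ of $X$ together with, for each value $t$ of
$J$, an index $s(t)\in[m]$ and a set $H_t\supseteq S_{s(t)}$, such that
$X\in A_{s(J)}$. Its \emph{record} is $\bc=(J,X_{H_J})$ and its potential is
\[
\Psi=\sum_{t,a}\P(\bc=(t,a))\log\frac{\P(\bc=(t,a))}{\mu_{H_t}(a)} .
\]If every $H_t$ is $K$-covered, domination gives $\Psi\le\beta$. Start with
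$J=\min\{t:X\in A_t\}$ and $H_t=S_t$. By the log-sum inequality,
\[
\Psi\ge\sum_t\P(J=t)\log\frac{\P(J=t)}{\mu(A_t)}\ge\beta-Mw .
\]
Suppose that the current labeling has at most $\e^{2Mw}$ values and that its sets
are $L$-covered. Apply Lemma~\ref{lem:cont} to these sets with parameters
$(L,2M,\eta)$. For a record $c=(t,a)$ let
\[
\Delta(c)=\max_{R\in\cR,\;R\subseteq H_t}
\KL\big(\mathrm{law}(X_{C(R)\setminus H_t}\mid\bc=c)\,\big\|\,\mu_{C(R)\setminus H_t}\big),
\]
with the maximum attained at $R(c)$. If $\E\Delta(\bc)>\eta w$, replace $J$ by
$(J,R(\bc))$ and give the value $(t,R)$ the set $H_t\cup C(R)$. Since $R(\bc)$ is a
function of the old record, this raises $\Psi$ by exactly $\E\Delta(\bc)$. It
multiplies the number of values by at most $\e^{\eta w}$, and it replaces $L$ by
$L(1+k(L,2M,\eta))$.

Let $K$ be the result of applying this last map $\lceil M/\eta\rceil+1$ times to
$L=1$. The bounds on $\Psi$ show that fewer than $M/\eta$ replacements occur, so
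the number of values never exceeds $\e^{2Mw}$. We end with a labeling for which
all $H_t$ and all $C(R)$ are $K$-covered, and
\begin{equation}\label{eq:sat}
\E\Delta(\bc)\le\eta w .
\end{equation}
Below, $R$ ranges over the family $\cR$ of this labeling.

\emph{Step 2: the model.}
Obtain $Y$ from $X$ by resampling each coordinate outside $S_{s(J)}$ with
probability $\sigma$. Resampling at this rate in all coordinates would preserve
domination, and would leave $S_{s(J)}$ untouched with probability at least
$(1-\sigma)^w$. Hence $Y$ is $(K,\beta+\eps w/4)$-dominated. Obtain $Z$ from $Y$ by
resampling every coordinate outside $H_J$, and set
\[
\lambda_t(x)=\frac{\P(J=t,\,Z=x)}{\mu(x)}
=\frac{\P(J=t,\,Y_{H_t}=x_{H_t})}{\mu_{H_t}(x_{H_t})}.
\]
Then $\lambda_t$ depends on $H_t$, vanishes outside $A_{s(t)}$, and is at most
$\e^{\beta+\eps w/4}$. The sum $\Lambda$ is the density of $Z$, so it remains to
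show that $\P(\Lambda(Z)>\e^{\beta+\eps w})\le1/4$.

\emph{Step 3: $Z$ passes the local tests.}
Put $b=\beta+3\eps w/4$ and
\[
g_R=E_{C(R)}\sum_{t:\,R\subseteq H_t}\lambda_t,\qquad
B_R=\{g_R>\e^b\},\qquad B=\bigcup_RB_R .
\]
By Lemma~\ref{lem:cont}(c), $\sum_R\mu(g_R)\le\e^{\eta w}$. Each $B_R$ depends on a
$K$-covered set, so domination and Markov's inequality give
\begin{equation}\label{eq:YB}
\P(Y\in B)\le\e^{\beta+\eps w/4}\,\e^{\eta w-b}\le\e^{-\eps w/4}.
\end{equation}
Fix a record $c=(t,a)$ and $R\subseteq H_t$, and let $W=C(R)\setminus H_t$. Given
$\bc=c$, the vector $Y_{H_t}=Z_{H_t}$ is independent of $Y_W$ and of $Z_W$. Apply
Lemma~\ref{lem:rev} on $\Omega_W$, with $Q$ the conditional law of $X_W$ and
$f(u)=\P((Y_{H_t},u)\in B_R\mid\bc=c)$. It gives
\[
\P(Z\in B_R\mid\bc=c)\le\e^{\Delta(c)}\,\P(Y\in B_R\mid\bc=c)^{\sigma/2}.
\]
Let $\cE$ be the event that $Z\in B_R$ for some $R\subseteq H_J$. Summing over
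these $R$, and using \eqref{eq:sat}, \eqref{eq:YB} and Jensen's inequality,
\[
\P(\cE)\le\P(\Delta(\bc)>16\eta w)+\e^{17\eta w}\,\P(Y\in B)^{\sigma/2}
\le\tfrac1{16}+\e^{-\eta w}\le\tfrac18 .
\]

\emph{Step 4: the local tests control $\Lambda$.}
For fixed $t$, Lemma~\ref{lem:cont}(a) lets us write
\[
\Lambda=\sum_{R\subseteq H_t}\Lambda_{t,R},\qquad
\Lambda_{t,R}=\sum_{t':\,H_{t'}\cap H_t\in[R,C(R)]}\lambda_{t'} .
\]
For $t'$ in the last sum, $H_{t'}\cap(H_t\cup C(R))=H_{t'}\cap C(R)$, and therefore
$E_{H_t\cup C(R)}\lambda_{t'}=E_{C(R)}\lambda_{t'}$. It follows that
$E_{H_t\cup C(R)}\Lambda_{t,R}\le g_R$. Since $\lambda_t\one_{B_R^c}$ depends only
on $H_t\cup C(R)$,
\[
\E[\Lambda(Z)\one_{\cE^c}]
\le\sum_t\sum_{R\subseteq H_t}\mu(\lambda_t\one_{B_R^c}\Lambda_{t,R})
\le\sum_t\sum_{R\subseteq H_t}\mu(\lambda_t\one_{B_R^c}\,g_R)\le\e^{b+\eta w}.
\]
Hence $\P(\Lambda(Z)>\e^{\beta+\eps w})\le\frac18+\e^{(\eta-\eps/4)w}\le\frac14$.
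\end{proof}

\paragraph{Decoupling from above.}
A multiplicative bound on $K$ blocks at a time extends to the whole union.

\begin{proposition}\label{prop:above}
For all $\eps,M$ there is $K$ such that, if $m\le\e^{Mw}$ and $X$ is
$(K,\beta)$-dominated, then
\[
\P(X\in A)\le8\,\e^{\beta+\eps w}\mu(A).
\]
\end{proposition}
\begin{proof}
We may assume $\P(X\in A)>0$. Conditioned on $A$, the vector $X$ is
$(K,\beta')$-dominated with $\e^{\beta'}=\e^\beta/\P(X\in A)$. If
$\mu(A)>\e^{-\beta'}$ we are done. Otherwise Lemma~\ref{lem:model} applies, and
since $\Lambda$ vanishes outside $A$, it gives
$3/4\le\e^{\beta'+\eps w}\mu(A)$.
\end{proof}

The factor $\e^{\eps w}$ is unavoidable. Let $\ell$ be the least integer with
$2^\ell\ge20K$. Take $w/\ell$ groups, each consisting of $2^\ell$ strings of $\ell$
fair bits. A block selects one string from each group, and its event is that all
its bits equal $1$. Then $m=2^w$ and $\mu(A)\le(3/4)^{w/\ell}$. Let $X$ be
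$\tilde X$ conditioned to have exactly one all-ones string in each group. On any
$K$ strings of a group its density is at most $(1-2^{-\ell})^{-K}\le\e^{1/10}$, so
we may take $\beta=w/(10\ell)$. Since $X\in A$, letting $w\to\infty$ forces
$\eps\ge1/(6\ell)$. Thus $K$ must be at least exponential in $1/\eps$.

\paragraph{Decoupling from below.}
Domination with a small $\beta>0$ gives no bound in the other direction. Take
$2^w$ disjoint blocks of $w$ fair bits, with $A_t$ the all-ones event, and
condition every block to have at most $3w/4$ ones. For fixed $K$ this law is
$(K,o(1))$-dominated and $\mu(A)\ge1-1/\e$, yet $\dist(X,A)\ge w/4$. Block
independence excludes such behavior.

\begin{proposition}\label{prop:below}
For all $\eps,M$ there are $K$ and $\delta\in(0,1)$ such that, if $m\le\e^{Mw}$,
$\mu(A)\ge\e^{-\delta w}$, and $X$ is $K$-block independent, then
\[
\P\big(\dist(X,A)>\eps w\big)\le15\,\e^{-\delta w}.
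\]
\end{proposition}

A Paley--Zygmund argument would lose an exponential factor in the probability.
We use instead a polynomial $z\mapsto T_zF(X)$ that is at least $1/2$ at the
origin. If $X$ is far from $A$, this polynomial is tiny on a segment near $1$, and
so it must be large somewhere else.

\begin{proof}
Choose $\sigma\in(0,1/2)$ with $2\e^{2M+2}(2\sigma)^\eps\le\e^{-1}$. Put
$\theta=\sigma/4$, $r=1+\theta$ and $\phi=\pi(1-1/r)$. The open set
\[
\mathcal O=\{\rho\e^{\mathrm i\vartheta}:\ |\vartheta|\le\pi,\
0\le\rho<\e^{-|\vartheta|\cot\phi}\}
\]
contains $[0,1)$, and by (N2), $T_z$ is a contraction on $L^r(\mu)$ for $z$ in its
closure. Let $\Sigma$ be the segment $[1-\sigma,1-\sigma/2]$, and let $\nu$ be the
harmonic measure of $\mathcal O\setminus\Sigma$ seen from $0$. Then $\nu(\Sigma)>0$,
and we set $\delta=\nu(\Sigma)/5$. All of these depend only on $\eps$ and $M$.

\emph{Step 1: a model with small $L^r$ norm.}
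Apply Lemma~\ref{lem:model} to $\mu(\cdot\mid A)$, with $\e^{-\beta}=\mu(A)$ and
with $\delta$ in place of $\eps$. We obtain functions $\lambda_t\le\e^{2\delta w}$
depending on $K_0$-covered sets $H_t$, where $K_0=K_0(\delta,M)$. Define
\[
G=\{\Lambda\le\e^{2\delta w}\},\qquad
\lambda_t'=\lambda_t\,\one[E_{H_t}\one_G\ge\tfrac12],\qquad
F_t=T_{1-\sigma}\lambda_t',\qquad F=\sum_tF_t .
\]
Since $\frac12\sum_t\mu(\lambda_t-\lambda_t')\le\mu(\Lambda\one_{G^c})\le\frac14$,
we have $\frac12\le\mu(F)\le1$.

Let $B$ be any event, and fix a value of $x_{H_t}$ at which $\lambda'_t>0$. Apply
Lemma~\ref{lem:rev} in the remaining coordinates, taking for $Q$ their law
conditioned on $G$, and for $f$ the function $\one_B$ with noise applied in $H_t$
only. The density of $Q$ is at most $2$, so
\[
E_{H_t}T_{1-\sigma}\one_B\le2\big(2E_{H_t}(\one_G\,T_{1-\sigma}\one_B)\big)^{2\theta}.
\]
Integrate against $\lambda_t'$, sum over $t$, and use H\"older's inequality. With
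$v_0=2\e^{2\delta w}$, this gives
\[
\mu(F\one_B)\le2\big(2\mu(\Lambda\one_G\,T_{1-\sigma}\one_B)\big)^{2\theta}
\le2\big(v_0\,\mu(B)\big)^{2\theta}.
\]
Take $B=\{F>v\}$, which has measure at most $1/v$. Splitting the integral at $v_0$,
\begin{equation}\label{eq:Lr}
\mu(F^r)=\int_0^\infty\theta v^{\theta-1}\mu(F\one[F>v])\,\mathrm dv
\le3v_0^\theta\le6\e^{2\delta w}.
\end{equation}

\emph{Step 2: passing from $\mu$ to $X$.}
Apply Lemma~\ref{lem:cont} to the $H_t$ with parameters $(K_0,2M,\delta)$, and let
$K=2kK_0$. The operators $P_R=D_RE_{C(R)}$ project onto the Hoeffding components
indexed by the disjoint intervals $[R,C(R)]$. Each union $C(R)\cup C(R')$ is
$K$-covered. Hence, for any complex functions $u_R$,
\begin{equation}\label{eq:ends}
\E\Big|\sum_RP_Ru_R(X)\Big|\le\e^{\delta w}\sum_R\|u_R\|_1,\qquad
\E\Big|\sum_RP_Ru_R(X)\Big|^2\le\sum_R\|u_R\|_2^2 .
\end{equation}
The first bound uses $\|P_Ru\|_1\le2^{|R|}\|u\|_1$, and the second uses
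orthogonality. By Riesz--Thorin interpolation,
\[
\Big(\E\Big|\sum_RP_Ru_R(X)\Big|^r\Big)^{1/r}
\le\e^{\delta w}\Big(\sum_R\|u_R\|_r^r\Big)^{1/r}.
\]
Let $F_{[R]}=\sum_{t:\,R\subseteq H_t}F_t$, and take $u_R=T_zF_{[R]}$ with
$z\in\overline{\mathcal O}$. Since $F_t$ depends only on $H_t$, we have
$\sum_RP_Ru_R=T_zF$. Moreover $0\le F_{[R]}\le F$ and
$\sum_RF_{[R]}\le\e^{\delta w}F$, so
\[
\sum_R\|u_R\|_r^r\le\sum_R\mu\big(F_{[R]}F^{r-1}\big)\le\e^{\delta w}\mu(F^r).
\]
Together with \eqref{eq:Lr}, this yields
\begin{equation}\label{eq:Tz}
\E|T_zF(X)|\le6\e^{4\delta w}\qquad\text{for all }z\in\overline{\mathcal O}.
\end{equation}

\emph{Step 3: points far from $A$.}
Suppose $\dist(x,A)>\eps w$, and let $h(z)=T_zF(x)$. For $z\in\Sigma$, the operator
$T_{z(1-\sigma)}$ resamples coordinates with probability at most $2\sigma$. To
reach the support of $\lambda_t'$ from $x$, more than $\eps w$ coordinates of one
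fixed block must be resampled. Therefore
\[
0\le h(z)\le\e^{2Mw}\,\e^{2\delta w}\,2^w(2\sigma)^{\eps w}\le\e^{-w}
\qquad(z\in\Sigma).
\]
Since $h(0)=\mu(F)\ge\frac12$ and $\log|h|$ is subharmonic,
\[
-\log2\le\int\log|h|\,\mathrm d\nu
\le-5\delta w+\log\Big(1+\int|h|\,\mathrm d\nu\Big).
\]
By Markov's inequality and \eqref{eq:Tz}, the probability that $X$ is such a point
is at most $2\e^{-5\delta w}(1+6\e^{4\delta w})\le14\e^{-\delta w}$.
\end{proof}

\paragraph{Relaxing the bound on the number of blocks.}
When the atoms are bounded below, $m$ can be arbitrary.

\begin{lemma}\label{lem:core}
For all $\eps,M$ there are $M',j$ with the following property. Suppose that all
atoms of the $\mu_i$ are at least $\gamma=\e^{-M}$, and let $X^0$ be any random
element of $A$. Then there is a union $A'$ of at most $\e^{M'w}$ events, each
depending on a single block, such that $\P(X^0\in A')\ge1-\eps$, and every
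$j$-block independent $X$ satisfies
\[
\P\big(\dist(X,A)>\dist(X,A')+\eps w\big)\le\eps\gamma^w .
\]
\end{lemma}
\begin{proof}
Take an even $j$ so large that $\kappa=2j^2/\gamma^3$ satisfies
$\e\kappa2^{-j\eps}\le\eps^2\gamma$. A \emph{literal} is a pair $(i,a)$, read as the
condition $x_i=a$. Let $\mathbf L=\{(i,X^0_i):i\in S_J\}$, where $J$ is the first
index with $X^0\in A_J$.

Start with $\cE$ the sure event. While $\P(\cE)>\eps$, choose a maximal set of
literals $\Gamma$ with $\P(\Gamma\subseteq\mathbf L\mid\cE)\ge\kappa^{-|\Gamma|}$,
and remove $\cE\cap\{\Gamma\subseteq\mathbf L\}$ from $\cE$. There are at most
$\kappa^w/\eps$ rounds. Let $A'$ be the set of points that satisfy one of the
chosen sets $\Gamma$, and put $M'=\log(\kappa/\eps)$. Then
$\P(X^0\in A')\ge1-\eps$.

Fix a round, and let $\mathbf N$ be $\mathbf L\setminus\Gamma$ conditioned on the
removed event. By maximality, $\mathbf N$ contains any given $u$ literals with
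probability at most $\kappa^{-u}$. As $|\Omega_i|\le1/\gamma$, it involves any given
$u$ coordinates with probability at most $(\gamma\kappa)^{-u}$. Define
$V(x)=\E\prod_{(i,a)\in\mathbf N}\one[x_i=a]/\mu_i(a)$, so that
\[
T_zV(x)=\E\prod_{(i,a)\in\mathbf N}\Big(1-z+z\,\frac{\one[x_i=a]}{\mu_i(a)}\Big).
\]
Let $O$ be the number of coordinates shared by two independent copies of
$\mathbf N$. Expanding the square and then the binomial,
\[
\|T_zV\|_2^2\le\E\big(1+|z|^2/\gamma\big)^{O}
\le\big(1+|z|^2/(\gamma^2\kappa)\big)^w .
\]
For $|z|=2$, (N3) now gives $\|T_zV\|_j^j\le(1+2/j)^{jw/2}\le\e^w$. The function
$|T_zV|^j$ is a sum of functions of $j$ blocks, so also $\E|T_zV(X)|^j\le\e^w$.

Call $x$ \emph{bad} if it violates more than $\eps w$ literals of every possible
value of $\mathbf N$. For such $x$, the polynomial $z\mapsto T_zV(x)$ equals $1$ at
$0$ and has a zero of order more than $\eps w$ at $1$. By Jensen's formula, the
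mean of $|T_zV(x)|^j$ over $|z|=2$ is at least $2^{j\eps w}$. Hence $X$ is bad in
some round with probability at most
$\eps^{-1}(\e\kappa2^{-j\eps})^w\le\eps\gamma^w$. Finally, any point satisfying
$\Gamma\cup\mathbf N$ lies in $A$, so a point that is bad in no round has
$\dist(x,A)\le\dist(x,A')+\eps w$.
\end{proof}

\begin{proposition}\label{prop:anym}
Propositions~\ref{prop:above} and~\ref{prop:below} remain true if the hypothesis
$m\le\e^{Mw}$ is replaced by the hypothesis that all atoms of the $\mu_i$ are at
least $\gamma=\e^{-M}$.
\end{proposition}
\begin{proof}
For the upper bound, assume $\P(X\in A)>0$, and apply Lemma~\ref{lem:core} with a
small $\eps'\le\frac12$ to $X$ conditioned on $A$. Proposition~\ref{prop:above}
gives
\[
\P(X\in A)\le2\P(X\in A')\le16\,\e^{\beta+\eps'w}\mu(A'),
\]
and its proof allows $8/3$ in place of $16$. Put $a_u=\mu(\dist(\cdot,A)=u)$. Since
$\mu(A')\ge\gamma^w$, the conclusion of the lemma for $\tilde X$ gives
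$\mu(A')\le2\sum_{u\le\eps'w}a_u$.

A point at distance $u\ge1$ from $A$ has at least $u$ neighbors at distance $u-1$.
If $y$ is at distance $u-1$, attained at $A_t$, then each of its neighbors at
distance $u$ differs from it inside $S_t$. Counting these pairs with weights gives
$ua_u\le(w/\gamma)a_{u-1}$. Thus
\[
\sum_{u\le\eps'w}a_u\le\mu(A)\sum_{u\le\eps'w}\frac{(w/\gamma)^u}{u!}
\le\Big(\frac{\e}{\eps'\gamma}\Big)^{\eps'w}\mu(A),
\]
and the claim follows once $\eps'$ is small enough in terms of $\eps$ and $M$.

For the lower bound, apply Lemma~\ref{lem:core} with $\eps/2$ to
$\mu(\cdot\mid A)$, so that $\mu(A')\ge\mu(A)/2$. Let $2\delta$ be the constant
that Proposition~\ref{prop:below} provides for $(\eps/2,M')$. The claim is trivial
unless $\e^{\delta w}\ge2$, in which case $\mu(A')\ge\e^{-2\delta w}$. The bound
proved for $A'$ then gives
$\P(\dist(X,A)>\eps w)\le14\e^{-2\delta w}+\gamma^w\le15\e^{-\delta w}$.
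\end{proof}

\section{Positive real case}

We now allow blocks of all sizes. Let $f_t:\Omega\to[0,1]$ depend only on the
coordinates in $S_t$, and suppose that changing one coordinate changes $f_t$ by at
most $1/|S_t|$.

\begin{theorem}\label{thm:main}
For all $\eps>0$ and $M\ge1$ there is $K=K(\eps,M)$ with the following property.
Suppose that
\begin{enumerate}
\item[(i)] $|S_t|\ge(\log t)/M$ for all $t$, or
\item[(ii)] all atoms of the $\mu_i$ are at least $\e^{-M}$.
\end{enumerate}
Then every $K$-block independent $X$ satisfies
\[
\Big|\E\max_tf_t(X)-\E\max_tf_t(\tilde X)\Big|\le\eps .
\]
\end{theorem}
\begin{proof}
We prove the bound $8\eps$ for $\eps<\frac12$. For $w$ a power of $2$, let $\Phi_w$
be the maximum of the $f_t$ with $w/2<|S_t|\le w$, omitting empty classes. Let
$b_w$ be a median of $\Phi_w(\tilde X)$. The function $\Phi_w$ is $(2/w)$-Lipschitz,
and under either hypothesis the results of Section~\ref{sec:bern} apply to its
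upper level sets. Take $\delta$ from Proposition~\ref{prop:below} or
Proposition~\ref{prop:anym}, and choose a power of two $w_0$ with
$\sum_{w>w_0}23\e^{-\delta w/2}\le\eps$.

Let $w>w_0$, so that $15\e^{-\delta w}<\frac12$. The lower bound, applied to
$\{\Phi_w\ge b_w\}$, gives $\P(\Phi_w(X)<b_w-2\eps)\le15\e^{-\delta w}$. Next let
$A=\{\Phi_w>b_w+2\eps\}$. With probability at least $\frac12$ we have
$\dist(\tilde X,A)>\eps w$, so the lower bound for $\tilde X$ forces
$\mu(A)<\e^{-\delta w}$. The upper bound, with $\delta/2$ in place of $\eps$, gives
$\P(X\in A)\le8\e^{-\delta w/2}$. Hence, with probability at least $1-\eps$,
\[
|\Phi_w(X)-b_w|\le2\eps\qquad\text{for all }w>w_0 .
\]
Let $\Phi^*$ be the maximum of the constants $b_w$ with $w>w_0$ and the functions
$f_t$ with $|S_t|\le w_0$. We have shown that
$\E|\max_tf_t(X)-\Phi^*(X)|\le3\eps$, and the same holds for $\tilde X$.

It remains to compare $\E\Phi^*(X)$ with $\E\Phi^*(\tilde X)$. Under (i), $\Phi^*$
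involves at most $\e^{Mw_0}$ blocks, and the two are equal once $K\ge\e^{Mw_0}$.
Under (ii), let $A=\{\Phi^*>u\}$, and suppose that $\P(X\in A)>0$. Apply
Lemma~\ref{lem:core} to $X$ conditioned on $A$, with $w=w_0$ and with $\eps/w_0$ in
place of $\eps$. For $K\ge\max\{j,\e^{M'w_0}\}$ we get
\[
\P(X\in A)-\eps\le\P(X\in A')=\P(\tilde X\in A')\le\P(\tilde X\in A)+\eps .
\]
The same argument applies with $X$ and $\tilde X$ exchanged. Integrating over
$u\in[0,1]$ gives $|\E\Phi^*(X)-\E\Phi^*(\tilde X)|\le2\eps$.
\end{proof}

For block averages of Bernoulli$(p)$ variables the expected maximum is at least
$p$, so the error may be made relative. When the index family is closed under
taking subsets, the hypothesis can be stated through the Binomial process alone,
as in Slepian's lemma.

\begin{corollary}
For $\eps,p\in(0,1)$ there is $K=K(\eps,p)$ with the following property. Let
$\mathcal S$ be a family of nonempty subsets of $[n]$, closed under taking nonempty
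subsets. Let $\tilde Y_S=\sum_{i\in S}\tilde X_i$, where the $\tilde X_i$ are
independent Bernoulli$(p)$ variables. If $(Y_S)_{S\in\mathcal S}$ is any process
with the same marginals of dimension at most $K$ as $(\tilde Y_S)_{S\in\mathcal S}$,
then for every nonempty $\mathcal T\subseteq\mathcal S$,
\[
(1-\eps)\,\E\max_{S\in\mathcal T}\frac{\tilde Y_S}{|S|}
\le\E\max_{S\in\mathcal T}\frac{Y_S}{|S|}
\le(1+\eps)\,\E\max_{S\in\mathcal T}\frac{\tilde Y_S}{|S|}.
\]
\end{corollary}
\begin{proof}
Discard unused coordinates and put $X_i=Y_{\{i\}}\in\{0,1\}$. For $K\ge3$ the
identities $Y_{S\cup\{i\}}=Y_S+X_i$, $i\notin S$, hold almost surely, so
$Y_S=\sum_{i\in S}X_i$. A $K$-covered set $U$ is a union of at most $K$ members of
$\mathcal S$, whence $\P(X_i=1\text{ for all }i\in U)=p^{|U|}$. By
inclusion--exclusion, $X$ is $K$-block independent. Apply
Theorem~\ref{thm:main}(ii) with error $\eps p$.
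\end{proof}

\paragraph{Pairs of blocks are not enough.}
Take $w$ independent groups of $K+1$ fair bits, each conditioned to have an odd
sum, and let the blocks be the sets containing one bit from each group. This law
is $K$-block independent, although its coordinates are not $(K+1)$-wise
independent. The largest block average is always $1$, while under full independence
its mean is $1-2^{-K-1}$, for every $w$. So $K$ must grow as $\eps\to0$.

\section{Back to Bernoulli: beyond exact independence}

Proposition~\ref{prop:above} asks only for upper bounds on marginals. Its dual is
therefore a first moment bound with no negative terms.

\begin{theorem}\label{thm:union}
For all $\eps,M$ there is $K$ with the following property. Let $A$ be a union of
$m$ events, each depending on a block of size at most $w$. Suppose that
$m\le\e^{Mw}$, or that all atoms of the $\mu_i$ are at least $\e^{-M}$. Then there
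are functions $h_H\ge0$, each depending on a $K$-covered set $H$, such that
\[
\one_A\le\sum_Hh_H\qquad\text{and}\qquad\sum_H\mu(h_H)\le8\,\e^{\eps w}\mu(A).
\]
\end{theorem}
\begin{proof}
By linear programming duality, the least possible value $v$ of $\sum_H\mu(h_H)$ is
the largest mass of a measure $Q$ on $A$ with $Q_H\le\mu_H$ for all $K$-covered
$H$. If $v>0$, then $Q/v$ is $(K,\log(1/v))$-dominated, and
Propositions~\ref{prop:above} and~\ref{prop:anym} give
$1\le8v^{-1}\e^{\eps w}\mu(A)$.
\end{proof}

Apply this with $\delta/2$ to the set $\{\Phi_w>b_w+2\eps\}$ from the proof of
Theorem~\ref{thm:main}. For large $w$ we obtain
\[
\Phi_w\le b_w+2\eps+\sum_Hh_H,\qquad\sum_H\mu(h_H)\le8\e^{-\delta w/2}.
\]
A fractional union bound over $K$-tuples of blocks thus recovers the expected
maximum with its leading constant.

\citet{Aaronson10} conjectured that multiplicative closeness of low-order marginals
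preserves the acceptance probability of bounded-depth circuits. This fails already
for unions of subcubes \citep{Alekseev25}. Proposition~\ref{prop:above} shows that
for such unions the probability can grow by at most a factor $8\e^{\beta+\eps w}$.

The lower bound also tolerates violations, provided they are small. Suppose that
$m\le\e^{Mw}$ and that the marginal densities of $X$ on $K$-covered sets are within
$\e^{-(2M+1)w}$ of $1$. Block independence entered Proposition~\ref{prop:below} only
through \eqref{eq:ends}. Since $|\cR|\le\e^{(2M+1)w}$ there, both bounds in
\eqref{eq:ends} at most double, the second by Cauchy--Schwarz. The proposition then
holds with $30$ in place of $15$. For fair bits, such an $X$ can be generated from
$O(w+\log n)$ random bits \citep{NN93}.

Some questions remain open. The proof of Proposition~\ref{prop:above} gives a $K$
that is doubly exponential in a power of $M/\eps$, whereas our example forces only
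a single exponential. The bounds for Theorem~\ref{thm:main} are worse still. We
conjecture that Theorem~\ref{thm:main} holds with neither (i) nor (ii). We also
conjecture that marginals of dimension $K(\eps)$ determine the expected maximum of
every centered Gaussian process up to a factor $1\pm\eps$. Our argument does not
reach that case, because Lemma~\ref{lem:cont} relies on a fixed set of coordinates.

\end{document}
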